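\documentclass[pra,onecolumn,nofootinbib]{revtex4-2}
\setcitestyle{authoryear,round}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,physics,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}
\usepackage[capitalize,noabbrev,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\pa}{pa}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Black Box Hamiltonian Learning from Two Temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a second temperature removes the computational barrier to learning a Hamiltonian to high precision from Gibbs states. Let $H$ have $r$ known Pauli terms, of any weight and overlap pattern, and coefficients of $\ell_1$ norm at most a known $\Lambda$. Suppose that some learner, with entangled measurements and unlimited computation, achieves accuracy $\epsilon$ throughout a small neighborhood of $H$ from $N_*$ Gibbs states at inverse temperature $\beta$. We give a protocol that achieves accuracy $12(1+\beta\Lambda)\epsilon$ from $O(r^2N_*^2)$ Pauli measurements at $\beta$ and $\beta+1/\Lambda$, with polynomial classical processing. In particular, at every temperature, it learns $H$ in polynomial time whenever the thermal covariance matrix of the terms has an inverse-polynomial least eigenvalue. We also prove that the second temperature is necessary, assuming quantum hardness of learning with errors with subexponential modulus: there are bounded-degree Ising models with well-conditioned covariance, at $\beta$ barely above $\log n$, that no efficient algorithm learns from that temperature alone.
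\end{abstract}

\maketitle

\section{Introduction}

An $n$-qubit system with Hamiltonian $H$, in equilibrium at inverse temperature $\beta$, is described by the Gibbs state
\begin{equation}
\rho_\beta=\frac{e^{-\beta H}}{Z_\beta},\qquad Z_\beta=\Tr e^{-\beta H}.
\end{equation}
Inferring $H$ from this state is a basic way to test a model of a material or to characterize a device. It can fail for two reasons. The state may be almost insensitive to some coefficient, in which case no method will succeed. Alternatively, the state may determine the coefficient only through a partition function that we cannot compute. Existing efficient algorithms avoid the second difficulty by assuming high temperature, bounded degree with moderate $\beta$, or a particular random ensemble. One would like an algorithm that is efficient whenever the information is present.

\citet{gu2022} proposed a black box model with an unusual feature. The experimenter can only measure Pauli observables, but may choose the temperature at which each measurement is made. They used this freedom to differentiate expectation values at $\beta=0$, where the derivative of each term's expectation is minus its coefficient. Their protocol therefore needs temperatures far above the interaction strength, and it applies to sparsely interacting Hamiltonians.

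In this work, we ask what control of the temperature is worth when the system cannot be made hot and the Hamiltonian has no special structure. We find that two sufficiently close temperatures, located anywhere, close the gap between statistical and efficient learning. If a linear combination of the coefficients can be learned to every inverse-polynomial accuracy from polynomially many copies, uniformly near $H$, then it can be so learned in polynomial time. (Here $\beta$, the number of terms and their strengths are polynomially bounded.) Under a standard cryptographic assumption, the same statement for one temperature is false.

The intuition is that the partition functions enter the ratio of two Gibbs states through a single number:
\begin{equation}\label{eq:ratio}
\ln\rho_\beta-\ln\rho_{\beta+\Delta}=\Delta H+\ln(Z_{\beta+\Delta}/Z_\beta)\,I .
\end{equation}
We can fit this number along with the coefficients and never compute it. A trial Hamiltonian will not commute with either state, so the fit is not a classical regression. However, the two states commute with each other, and we will see that this is enough for global convergence.

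\section{Preliminaries}

\begin{definition}[Black box learning from Gibbs states]\label{def:problem}
Let
\begin{equation}
H=\sum_{m=1}^r\theta_mP_m ,
\end{equation}
where $P_1,\dots,P_r$ are known, distinct, non-identity Pauli operators on $n$ qubits. The vector $\Theta=(\theta_1,\dots,\theta_r)$ is unknown, and we are given a bound $\Lambda\ge\norm{\Theta}_1$. A \emph{query} specifies an available inverse temperature $b>0$ and a Pauli operator, and returns one $\pm1$ outcome of measuring that operator on a fresh copy of $\rho_b$. The goal is to estimate $\Theta$.
\end{definition}

A query needs only single-qubit measurements. Coefficients may vanish, so the list can be any superset of the terms actually present. As in \citet{gu2022}, $\mathscr D$ is the largest number of other terms whose supports meet that of a given term, and $H$ is \emph{sparsely interacting} if $\mathscr D=O(1)$. Our algorithms do not depend on $\mathscr D$. Errors are absolute, $\norm{\cdot}$ is the spectral norm, and classical time counts arithmetic operations.

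\begin{definition}[Thermal conditioning]\label{def:lambda}
For $\kappa\in\mathbb R^r$ let $Q_\kappa=\sum_m\kappa_mP_m$. Write $\expval{Q}_\beta=\Tr(\rho_\beta Q)$ and $\Var_\beta(Q)=\expval{Q^2}_\beta-\expval{Q}_\beta^2$. We define
\begin{equation}
\lambda(\beta)=\min_{\norm{\kappa}_2=1}\Var_\beta(Q_\kappa)\in(0,1].
\end{equation}
This is the least eigenvalue of the symmetrized covariance matrix $C_\beta$ of the terms.
\end{definition}

The next lemma explains the role of $\lambda$. A converse to its first part is given in \cref{thm:universal}.

\begin{lemma}[Conditioning]\label{lem:conditioning}
\leavevmode
\begin{enumerate}
\item[(a)] With unlimited computation, $\poly(r,\Lambda,\beta,1/\beta,1/\lambda(\beta),1/\epsilon)$ queries at the single inverse temperature $\beta$ determine $\Theta$ to $\ell_2$ error $\epsilon$ with probability at least $0.9$.
\item[(b)] If every term has weight at most $k$, and the terms acting on each qubit have total strength $\sum|\theta_m|\le g$, then $\lambda(\beta)\ge(r+1)^{-O_k(1+\beta g)}$.
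\end{enumerate}
\end{lemma}
\begin{proof}
See \cref{app:conditioning}.
\end{proof}

\section{Prior work and our contribution}

\citet{anshu2021} showed that polynomially many copies suffice for lattice Hamiltonians at constant temperature, by proving strong convexity of the log-partition function. \cref{lem:conditioning}(a) follows their approach. Efficient algorithms for sparsely interacting Hamiltonians were found at high temperature by \citet{haah2022} and at every constant temperature by \citet{bakshi2024}. Sharper guarantees, particularly on lattices, followed \citep{chen2025,bergamaschi2026,yang2026}. The SYK ensemble has been treated using its mean-field structure \citep{anshu2026,schmidhuber2026}. These results bound the cost over a class or an ensemble. Worst-case bounds must grow exponentially with $\beta$ \citep{haah2022}, so they do not tell us whether a particular cold system that is statistically easy is also computationally easy. \citet{bluhm2026} learn the state of any $k$-local Hamiltonian with a number of copies polynomial in $n$ and $\beta$, but without an efficient algorithm.

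Other methods have instance-dependent guarantees. \citet{qi2019} recover $H$ up to scale from the kernel of the covariance matrix in an eigenstate. The constraint equations of \citet{bairey2019} and the score matching method of \citet{shukla2026} are governed by the spectra of other matrices. Classically, score matching can be much less informative than maximum likelihood when the distribution has bottlenecks \citep{koehler2023}. The quantity that governs our protocol is one that limits every learner.

For classical distributions, \cref{eq:ratio} is familiar. It underlies the acceptance ratio method \citep{bennett1976} and the two-temperature regression test of \citet{shirts2013}. Fitting a normalization constant as a free parameter is the idea of noise-contrastive estimation \citep{gutmann2012}. We claim no novelty for the classical regression. Our update is a noncommutative analogue of the GLM-tron \citep{kakade2011}, and its convergence analysis is standard stochastic approximation \citep{nemirovski2009}. Randomly sampling the Pauli expansion of an exponential is also an established technique \citep{wan2022}.

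On the side of hardness, recovering the parameters of a graphical model from its \emph{sufficient statistics} is intractable \citep{montanari2015,bresler2014}, but this does not constrain a learner that sees whole samples. \citet{risteski2026} prove hardness of learning to \emph{sample} from Ising models. \citet{chengong2025} give low-degree evidence of hardness for sparse nonlocal Hamiltonians under restricted measurements.

Our contributions are as follows.
\begin{enumerate}
\item We give a protocol for arbitrary known Pauli terms that uses inverse temperatures $\beta$ and $\beta+1/\Lambda$. Given $\lambda\le\lambda(\beta)$, it reaches error $\epsilon$ with $O(r^4\Lambda^2\lambda^{-2}\epsilon^{-2})$ queries and polynomial processing (\cref{thm:pauli}).
\item With no conditioning assumption, we show that the protocol competes with every learner that works on a neighborhood of $H$, up to polynomial factors in cost and accuracy (\cref{thm:universal}). This is our main result.
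\item With a trusted quantum computer, we allow any spacing. The cost is then also polynomial in the inverse fidelity of the two states and in $1/\lambda$ at the midpoint (\cref{thm:wide}).
\item Assuming hardness of learning with errors, we show that no efficient single-temperature algorithm has the guarantees in items 1 and 2, even for sparsely interacting classical Hamiltonians (\cref{thm:hard}).
\end{enumerate}
The advance is in generality. Our polynomials are large, and for lattices at constant temperature the specialized algorithms above need far fewer copies.

\section{Methods}

\subsection{Outline of our approach}

Since $H$ commutes with $\rho_\beta$, the fluctuation relation
\begin{equation}
\frac{d}{d\beta}\expval{P_m}_\beta=-(C_\beta\Theta)_m
\end{equation}
holds at every temperature. \citet{gu2022} use the case $\beta=0$, where $C_0$ is the identity. We use an exact finite-difference counterpart, which has no interpolation bias.
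\begin{enumerate}
\item \textbf{Parametrize the ratio.} Set $P_0=I$, $\beta'=\beta+\Delta$, $\rho=\rho_\beta$ and $\rho'=\rho_{\beta'}$. For $a\in\mathbb R^{r+1}$ write $A=\sum_{m=0}^ra_mP_m$. Let $A_*$ be the operator in \cref{eq:ratio}, with coefficient vector $a_*=(\ln(Z_{\beta'}/Z_\beta),\Delta\Theta)$. Because $\abs{\ln(Z_{\beta'}/Z_\beta)}\le\Delta\Lambda$,
\begin{equation}\label{eq:setup}
\rho'=e^{-A_*}\rho,\qquad [A_*,\rho]=0,\qquad \norm{a_*}_1\le R:=2\Delta\Lambda .
\end{equation}
\item \textbf{Match expectation values.} Compare $\rho'$ with the prediction $e^{-A}\rho$ on each $P_m$. We show that the vector of discrepancies always has positive inner product with $a-a_*$.
\item \textbf{Follow the discrepancy.} Estimate this vector without bias from two queries, and take a step against it.
\item \textbf{Compare with other learners.} The remaining error has small thermal variance. No measurement can detect a small perturbation of $H$ in such a direction.
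\end{enumerate}

\subsection{A Monotone Matching Condition}

The following inequality is proved in the manner of Klein's inequality. The trial operator $A$ need not commute with anything.

\begin{lemma}[Monotone matching]\label{lem:monotone}
Let $A$ and $A_*$ be Hermitian with norm at most $R$, let $X=A-A_*$, and let $\sigma\ge0$ commute with $A_*$. Suppose that real functions $f,\phi$ satisfy $(u-v)(f(u)-f(v))\ge\phi(v)(u-v)^2$ on $[-R,R]^2$. Then the left side below is real, and
\begin{equation}
\Tr[X\,(f(A)-f(A_*))\,\sigma]\ \ge\ \Tr[X^2\phi(A_*)\,\sigma].
\end{equation}
\end{lemma}
\begin{proof}
Choose orthonormal bases with $A\ket{i}=u_i\ket{i}$, and with $A_*\ket{k}=v_k\ket{k}$ and $\sigma\ket{k}=\sigma_k\ket{k}$. Then $\mel{k}{X}{i}=(u_i-v_k)\braket{k}{i}$ and $\mel{i}{f(A)-f(A_*)}{k}=(f(u_i)-f(v_k))\braket{i}{k}$. The left side therefore equals
\begin{equation*}
\sum_{i,k}\sigma_k\abs{\braket{i}{k}}^2(u_i-v_k)(f(u_i)-f(v_k))\ \ge\ \sum_k\sigma_k\phi(v_k)\sum_i\abs{\mel{k}{X}{i}}^2 ,
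\end{equation*}
and the last expression is the right side.
\end{proof}

Define the discrepancy vector by
\begin{equation}\label{eq:field}
G_m(a)=\Tr(P_m\rho')-\operatorname{Re}\Tr(P_me^{-A}\rho),\qquad m=0,\dots,r .
\end{equation}
Apply \cref{lem:monotone} with $f(u)=-e^{-u}$, $\phi=e^{-R}$ and $\sigma=\rho$. For every $a$ with $\norm{a}_1\le R$, it gives
\begin{equation}\label{eq:monotone}
G(a)\cdot(a-a_*)\ \ge\ e^{-R}\Tr[\rho\,(A-A_*)^2].
\end{equation}

\subsection{Recovering Hamiltonian Coefficients}

\cref{alg:main} estimates $G(a)$ by sampling one Pauli product from the Taylor series of $e^{-A}$. We write $\mathbf e_j$ for the $j$th coordinate vector.

\begin{algorithm}[H]
\caption{Hamiltonian learning from two temperatures}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{MatchTemperatures}{$\Lambda,\Delta,N,\eta_1,\dots,\eta_N$}
\State $R\gets2\Delta\Lambda$, \ $a^{(1)}\gets0$
\For{$t\gets1,\dots,N$}
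\State $a\gets a^{(t)}$
\State Draw $j$ uniformly from $\{0,\dots,r\}$ and $k\sim\mathrm{Poisson}(\norm{a}_1)$
\State Draw $m_1,\dots,m_k$ independently with probabilities $|a_m|/\norm{a}_1$
\State $W\gets P_j\prod_{i=1}^k(-\sgn(a_{m_i})P_{m_i})$ \Comment{A Pauli operator times $\pm1$ or $\pm i$}
\State $y\gets$ one measurement of $W$ on $\rho$ if $W$ is Hermitian, and $0$ otherwise
\State $y'\gets$ one measurement of $P_j$ on $\rho'$
\State $g^{(t)}\gets(r+1)\,(y'-e^{\norm{a}_1}y)\,\mathbf e_j$
\State $a^{(t+1)}\gets$ Euclidean projection of $a-\eta_tg^{(t)}$ onto the $\ell_1$ ball of radius $R$
\EndFor
\State $\hat a\gets N^{-1}\sum_{t\le N}a^{(t)}$ (averaged output) or $a^{(N+1)}$ (final output)
\State \textbf{return} $\hat\Theta=(\hat a_1,\dots,\hat a_r)/\Delta$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Learning from two temperatures]\label{thm:pauli}
Let $H$ be as in \cref{def:problem}, let $\beta,\Delta>0$ and $N\ge2$, and put $R=2\Delta\Lambda$. \cref{alg:main} makes at most $2N$ queries, at $\beta$ and $\beta+\Delta$, and takes expected time $O(N(n(1+R)+r\log(2r)))$. With suitable step sizes it has the following guarantees.
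\begin{enumerate}
\item[(a)] The averaged output satisfies $\norm*{\hat\Theta-\Theta}_1\le3\Lambda$ and
\begin{equation}
\E\Var_\beta\big(Q_{\hat\Theta-\Theta}\big)\le\frac{4(r+1)\Lambda e^{2R}}{\Delta\sqrt N}.
\end{equation}
\item[(b)] Given a number $0<\lambda\le\lambda(\beta)$, the final output satisfies
\begin{equation}
\E\norm*{\hat\Theta-\Theta}_2^2\le\frac{144\,r^4e^{4R}}{\lambda^2\Delta^2N}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See \cref{app:algorithms}.
\end{proof}

For $\Delta=1/\Lambda$ we have $R=2$. Taking coordinatewise medians of independent runs then gives every coefficient to error $\epsilon$, with failure probability $\delta$, from
\begin{equation}
O\!\left(\frac{r^4\Lambda^2\log(2r/\delta)}{\lambda^2\epsilon^2}\right)
\end{equation}
queries. The temperature, the weights of the terms and the degree enter only through $\lambda$. By \cref{lem:conditioning}(b), the cost is polynomial for all $k$-local Hamiltonians with $k$ and $\beta g$ constant, including long-range ones.

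\begin{remark}
The proof uses only \cref{eq:setup}, and the algorithm never uses the value of $\beta$. The theorem therefore also holds for a system confined to an unknown symmetry sector. More generally, it holds for states proportional to $\sigma e^{-\beta H}$, where $\sigma\ge0$ is fixed, unknown and commutes with $H$. Variances are then taken in that state.
\end{remark}

\subsection{Comparison with Unrestricted Learners}

A learner that is required to work for only one Hamiltonian could simply output it. As usual in local minimax theory, we compare against learners that work on a small neighborhood.

\begin{definition}[Reference learner]\label{def:reference}
Let $\beta'=\beta+1/\Lambda$, and let $\norm{\cdot}_*$ be a seminorm on $\mathbb R^r$. An \emph{$(N_*,\epsilon)$ reference learner at $\Theta$} receives $N_*\ge1$ Gibbs states, at inverse temperatures in $[\beta,\beta']$ fixed in advance. It may use any joint measurement and any amount of computation. Whenever the true coefficient vector $\Theta'$ satisfies $\norm{\Theta'-\Theta}_1\le1/(2\beta')$, its output must be within $\epsilon$ of $\Theta'$ in $\norm{\cdot}_*$ with probability at least $2/3$.
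\end{definition}

Seminorms cover partial information. For example, $\norm{\kappa}_*=|\kappa_1|$ asks for one coefficient, even if the others cannot be learned.

\begin{theorem}[Two temperatures compete with every learner]\label{thm:universal}
Suppose an $(N_*,\epsilon)$ reference learner at $\Theta$ exists, and run \cref{alg:main} with $\Delta=1/\Lambda$.
\begin{enumerate}
\item[(a)] With $O(r^2N_*^2)$ queries, and without knowing the seminorm, the algorithm achieves
\begin{equation}
\norm*{\hat\Theta-\Theta}_*\le12(1+\beta\Lambda)\,\epsilon
\end{equation}
with probability at least $0.9$.
\item[(b)] If $\norm{\cdot}_*=\norm{\cdot}_\infty$ and $\epsilon<1/(4\beta'r)$, then $\lambda(\beta)\ge1/(324\,r\beta'^2\epsilon^2N_*)$. In this case the algorithm achieves the same accuracy $\epsilon$, with probability at least $0.9$, from $O(r^4(1+\beta\Lambda)^2N_*^2)$ queries.
\end{enumerate}
\end{theorem}
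\begin{proof}
We first show that every $\kappa\ne0$ satisfies
\begin{equation}\label{eq:modulus}
\norm{\kappa}_*\le2\beta'\epsilon\,M_\kappa,\qquad M_\kappa=\max\Big\{2\norm{\kappa}_1,\ 9\sqrt{N_*\Var_\beta(Q_\kappa)}\Big\}.
\end{equation}
Let $s=1/(\beta'M_\kappa)$ and $Q=sQ_\kappa$. The vector $\Theta+s\kappa$ lies in the neighborhood of \cref{def:reference}. Fix $b\in[\beta,\beta']$, and let $\tilde\rho_b$ be the Gibbs state of $H+Q$. We have $b\norm*{Q-\expval{Q}_b}\le1$. The Golden--Thompson inequality and the bound $e^u\le1+u+u^2$ for $|u|\le1$ give
\begin{equation*}
D(\rho_b\Vert\tilde\rho_b)=b\expval{Q}_b+\ln\frac{\Tr e^{-b(H+Q)}}{Z_b}\le\ln\expval{e^{-b(Q-\expval{Q}_b)}}_b\le b^2\Var_b(Q).
\end{equation*}
Since $\rho_b\le e^2\rho_\beta$, we also have $\Var_b(Q)\le e^2\Var_\beta(Q)$. The relative entropy between the reference learner's two possible inputs is therefore at most $e^2/81$. By Pinsker's inequality, their trace distance is below $1/3$. The sets of acceptable outputs for $\Theta$ and $\Theta+s\kappa$ must then intersect, so $\norm{s\kappa}_*\le2\epsilon$. This is \cref{eq:modulus}.

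For (a), take $\kappa=\hat\Theta-\Theta$. By \cref{thm:pauli}(a) and Markov's inequality, $N=O(r^2N_*^2)$ rounds give $\Var_\beta(Q_\kappa)\le4\Lambda^2/(9N_*)$ with probability at least $0.9$. Then $M_\kappa\le6\Lambda$, and the claim follows because $\beta'\Lambda=1+\beta\Lambda$.

For (b), the condition on $\epsilon$ gives $4\beta'\epsilon\norm{\kappa}_1<\norm{\kappa}_\infty$. Hence \cref{eq:modulus} forces $\norm{\kappa}_\infty\le18\beta'\epsilon\sqrt{N_*\Var_\beta(Q_\kappa)}$ for every $\kappa$. Together with $\norm{\kappa}_2^2\le r\norm{\kappa}_\infty^2$, this bounds $\lambda(\beta)$. \cref{thm:pauli}(b) now gives error $\epsilon$ after $O(r^6\Lambda^2\beta'^4\epsilon^2N_*^2)$ rounds, which is within the stated bound since $\beta'r\epsilon<1$.
\end{proof}

\subsection{Wider Spacing with a Trusted Simulator}

The cost of \cref{alg:main} is exponential in $\Delta\Lambda$, because the function $e^{-u}$ is unbounded. We can instead match the bounded function $\tanh(u/2)$, using the identity
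\begin{equation}
\rho-\rho'=\tanh(A_*/2)\,(\rho+\rho').
\end{equation}
This requires evolving a copy of the state under the known trial operator $A$, so it goes beyond the queries of \cref{def:problem}. No evolution under $H$ is needed.

\begin{theorem}[Arbitrary spacing]\label{thm:wide}
Let $H$ be as in \cref{def:problem}, let $\beta,\Delta>0$ and $0<\epsilon\le\Lambda$, and suppose we are given positive lower bounds $F\le\Tr\sqrt{\rho\rho'}$ and $\lambda\le\lambda(\beta+\Delta/2)$. There is a quantum algorithm that estimates $\Theta$ to $\ell_2$ error $\epsilon$, with probability at least $0.9$, from
\begin{equation}
\widetilde O\!\left(\frac{r^8(1+\Delta\Lambda)^2}{F^4\lambda^4\Delta^2\epsilon^2}\right)
\end{equation}
copies of $\rho$ and $\rho'$, where $\widetilde O$ hides logarithmic factors. It acts on one copy and one ancilla qubit at a time. Its running time is polynomial in $n$, $\Delta\Lambda$ and this bound.
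\end{theorem}
\begin{proof}
See \cref{app:algorithms}.
\end{proof}

We have $\Tr\sqrt{\rho\rho'}=Z_{\beta+\Delta/2}/\sqrt{Z_\beta Z_{\beta'}}$ and $\partial_b^2\ln Z_b=\Var_b(H)$. The fidelity is therefore at least $\exp(-\Delta^2\max_{b\in[\beta,\beta']}\Var_b(H)/8)$. If the energy variance is $O(n)$, it remains inverse polynomial for spacings of order $\sqrt{\log n/n}$.

\section{Hardness Result and Discussion}

We now show that the second temperature cannot be replaced by a better algorithm.

\begin{definition}[LWE assumption]\label{def:lwe}
The assumption is that the following holds for some $\gamma\in(0,1)$, with $q=2^{\lceil d^\gamma\rceil}$ and every polynomial $\bar m=\bar m(d)$. Let $\bar{\mathbf A}\in\mathbb Z_q^{(d-1)\times\bar m}$ and $\mathbf s\in\mathbb Z_q^{d-1}$ be uniform. Let $\mathbf e\in\mathbb Z^{\bar m}$ have independent discrete Gaussian entries of width $2\sqrt d$, conditioned to lie in $[-d,d]$. Then no polynomial-time quantum algorithm distinguishes $(\bar{\mathbf A},\mathbf s^T\bar{\mathbf A}+\mathbf e^T)$ from uniform with non-negligible advantage.
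\end{definition}

This is learning with errors \citep{regev2009} with a subexponential modulus, as commonly assumed in homomorphic encryption.

\begin{theorem}[One temperature is not enough]\label{thm:hard}
Under the LWE assumption, there are constants $c,c'>0$ and a sequence of random $n$-qubit Hamiltonians, with inverse temperatures $\beta$, such that the following hold.
\begin{enumerate}
\item[(a)] Every term is of the form $\sigma_z^{(i)}$ or $\sigma_z^{(i)}\sigma_z^{(j)}$, the degree is $\mathscr D=O(1)$, and $\norm{\Theta}_\infty=1$.
\item[(b)] Every instance has $\lambda(\beta)\ge n^{-c}$.
\item[(c)] The coefficient $\theta_1$ has magnitude at least $1/2$ and a uniformly random sign. No polynomial-time quantum algorithm predicts this sign with non-negligible advantage, given the terms, all other coefficients, and copies of $\rho_\beta$. This remains true if it can also request $\rho_b$ for any $b\ge(1+n^{-c'})\beta$.
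\end{enumerate}
Here $\beta\le n$, and $\beta/\log n$ tends to infinity at a rate that can be chosen as slow as desired among efficiently computable rates.
\end{theorem}
\begin{proof}
See \cref{app:hidden,app:ising}.
\end{proof}

By \cref{lem:conditioning}(a), these Hamiltonians are determined by polynomially many samples at $\beta$. By \cref{thm:pauli} with $\Lambda=r$, they are learned in polynomial time once $\beta+1/r$ is also available. The scale of $\beta$ is optimal for classical examples, since bounded-degree Ising models with $\beta=O(\log n)$ are efficiently learnable from one temperature \citep{klivans2017}.

The mechanism is phase coexistence. Each instance has two phases of equal weight, distinguished by one spin on which the field $\theta_1$ acts. Equal weight means that the energy difference between the phases is balanced by their entropy difference, and the LWE assumption hides the entropy difference. A small change of temperature shifts the balance by an amount proportional to the energy difference, which reveals $\theta_1$. A large decrease of temperature empties one phase and reveals nothing.

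\section{Conclusions}

We have shown that control of the temperature changes the complexity of Hamiltonian learning. For any known list of Pauli terms, measurements at two inverse temperatures $1/\Lambda$ apart compete with every reference learner, up to polynomial factors in cost and accuracy. When all coefficients are sought to high precision, there is no loss of accuracy. Under the LWE assumption, no efficient algorithm can do the same from one temperature.

Our analysis assumes independent, exact Gibbs states, and \cref{alg:main} needs a temperature resolution that shrinks with the system size. We have not optimized the polynomials or tested the protocol numerically. It remains open whether single-qubit measurements can handle the wider spacings of \cref{thm:wide} for noncommuting terms. It is also open how far the factor $1+\beta\Lambda$ and the quadratic dependence on $N_*$ in \cref{thm:universal}(a) can be reduced.

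\appendix

\section{Proof of \texorpdfstring{\cref{thm:pauli,thm:wide}}{Theorems 1 and 3}}\label{app:algorithms}

Both algorithms use the projected update of \cref{alg:main}, with random vectors of norm at most some $\Gamma$. Write $x^{(t)}=a^{(t)}-a_*$ and $D_t=\E\norm*{x^{(t)}}_2^2$. Projection onto a convex set containing $a_*$ does not increase the distance to $a_*$. Hence
\begin{equation}\label{eq:step}
D_{t+1}\le D_t-2\eta_t\,\E[g^{(t)}\cdot x^{(t)}]+\eta_t^2\Gamma^2 .
\end{equation}

\begin{lemma}[Stochastic approximation]\label{lem:sa}
Suppose $\E[g^{(t)}\cdot x^{(t)}]\ge\mu D_t-\xi$ for all $t$, and let $\eta_t=1/(\mu t)$. Then $D_{N+1}\le\Gamma^2/(\mu^2N)+\xi/\mu$ for $N\ge2$.
\end{lemma}
\begin{proof}
Put $u_t=D_t-\xi/\mu$ and $C=\Gamma^2/\mu^2$. \cref{eq:step} gives $u_{t+1}\le(1-2/t)u_t+C/t^2$, so $u_3\le C/4\le C/2$. If $t\ge3$ and $u_t\le C/(t-1)$, then
\begin{equation*}
u_{t+1}\le\frac Ct\left(\frac{t-2}{t-1}+\frac1t\right)\le\frac Ct . \qedhere
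\end{equation*}
\end{proof}

\begin{lemma}[Including the identity]\label{lem:identity}
For $x\in\mathbb R^{r+1}$ and $X=\sum_{m=0}^rx_mP_m$, we have $\Tr(\rho_bX^2)\ge\lambda(b)\norm{x}_2^2/(2r+1)$.
\end{lemma}
\begin{proof}
Write $x=(x_0,\kappa)$. Since $x_0=\expval{X}_b-\expval{Q_\kappa}_b$, we have $x_0^2\le2\expval{X}_b^2+2r\norm{\kappa}_2^2$. Using $\lambda(b)\le1$,
\begin{equation*}
\norm{x}_2^2\le2\expval{X}_b^2+\frac{2r+1}{\lambda(b)}\Var_b(X)\le\frac{2r+1}{\lambda(b)}\Tr(\rho_bX^2). \qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of \cref{thm:pauli}]
Condition on $a=a^{(t)}$ and put $s=\norm{a}_1$. For $s>0$, the random product in \cref{alg:main} has mean
\begin{equation*}
\sum_{k\ge0}\frac{e^{-s}s^k}{k!}\left(-\frac As\right)^k=e^{-s}e^{-A},
\end{equation*}
and for $s=0$ it is the identity. If $W$ is not Hermitian, it is anti-Hermitian and $\operatorname{Re}\Tr(W\rho)=0$. Thus $\E[y\mid W]=\operatorname{Re}\Tr(W\rho)$ in all cases. It follows that $\E[g^{(t)}\mid a]=G(a)$. Also $\norm*{g^{(t)}}_2\le\Gamma:=2(r+1)e^R$. A round multiplies at most $1+R$ Pauli operators in expectation, and the projection is computed by sorting. This gives the running time.

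For (a), take $\eta_t=R/(\Gamma\sqrt N)$. Let $X_t$ be the operator with coefficients $x^{(t)}$. Sum \cref{eq:step} over $t$, and use \cref{eq:monotone} and $D_1\le R^2$, to obtain
\begin{equation*}
\frac1N\sum_{t=1}^N\E\Tr(\rho X_t^2)\le\frac{e^RR\,\Gamma}{\sqrt N}.
\end{equation*}
By convexity, the same bound holds for $\E\Tr(\rho\bar X^2)$, where $\bar X$ is the average of the $X_t$. The variance bound follows from $\Delta^2\Var_\beta(Q_{\hat\Theta-\Theta})=\Var_\beta(\bar X)\le\Tr(\rho\bar X^2)$. The $\ell_1$ bound follows from $\norm*{\hat\Theta}_1\le R/\Delta=2\Lambda$.

For (b), \cref{eq:monotone} and \cref{lem:identity} let us apply \cref{lem:sa} with $\xi=0$ and $\mu=e^{-R}\lambda/(2r+1)$. Divide by $\Delta^2$ and use $4(r+1)^2(2r+1)^2\le144r^4$.
\end{proof}

\begin{proof}[Proof of \cref{thm:wide}]
Let $\bar\rho=(\rho+\rho')/2$ and $\omega=\bar\rho/\cosh^2(A_*/2)$. Since $e^{A_*}=\rho\rho'^{-1}$, we have $\omega\bar\rho=\rho\rho'$. Replace \cref{eq:field} by
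\begin{equation}\label{eq:field2}
G_m(a)=\operatorname{Re}\Tr[P_m\tanh(A/2)\bar\rho]-\tfrac12\Tr[P_m(\rho-\rho')].
\end{equation}

\emph{Monotonicity.} For $u,v\in[-R,R]$ and $s=|u-v|$, the bound $\cosh(u/2)\le e^{s/2}\cosh(v/2)$ gives
\begin{equation*}
\abs{\tanh(u/2)-\tanh(v/2)}=\frac{\sinh(s/2)}{\cosh(u/2)\cosh(v/2)}\ge\frac{1-e^{-s}}{2\cosh^2(v/2)}\ge\frac{s}{2(1+2R)\cosh^2(v/2)} .
\end{equation*}
Put $x=a-a_*$ and $X=A-A_*$. \cref{lem:monotone} with $\sigma=\bar\rho$ yields $G(a)\cdot x\ge\Tr(\omega X^2)/(2+4R)$. The Cauchy--Schwarz inequality in an eigenbasis of $H$ gives
\begin{equation*}
\big(\Tr[\sqrt{\rho\rho'}\,X^2]\big)^2\le\Tr(\omega X^2)\Tr(\bar\rho X^2)\le(r+1)\norm{x}_2^2\Tr(\omega X^2).
\end{equation*}
The operator $\sqrt{\rho\rho'}$ is a multiple of $\rho_{\beta+\Delta/2}$, and its trace is at least $F$. \cref{lem:identity} therefore implies
\begin{equation*}
G(a)\cdot x\ge\mu\norm{x}_2^2,\qquad\mu=\frac{F^2\lambda^2}{(2+4R)(r+1)(2r+1)^2}.
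\end{equation*}

\emph{Estimation.} The second term of \cref{eq:field2} is estimated by choosing one of the two states with a fair coin, measuring $P_m$, and attaching the appropriate sign. For the first term we use
\begin{equation*}
\tanh(u/2)=\int_0^\infty\frac{2\sin(u\tau)}{\sinh(\pi\tau)}\,d\tau .
\end{equation*}
Fix $0<\zeta\le1/2$. Restricting the integral to $\zeta/(4+4R)\le\tau\le O(\log(1/\zeta))$ changes it by at most $\zeta/2$ for $|u|\le R$. On this range, the weight $2/\sinh(\pi\tau)$ has total mass $w=O(\log((2+R)/\zeta))$.

Draw $\tau$ from the normalized weight, and draw a uniform sign $\varsigma$. A Hadamard test on $\bar\rho$ gives a $\pm1$ outcome with mean $\operatorname{Im}\Tr(P_me^{i\varsigma\tau A}\bar\rho)$. After multiplication by $\varsigma$ and averaging over $\varsigma$, this becomes $\operatorname{Re}\Tr[P_m\sin(\tau A)\bar\rho]$. We multiply the result by $w$. We implement the controlled evolution to error $\zeta/(2w)$ by a product formula, using $\poly(n,r,R,1/\zeta)$ gates.

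Choose the coordinate $m$ uniformly and multiply by $r+1$, as before. The resulting vector has norm at most $\Gamma=(r+1)(1+w)$, and its mean is within $\zeta$ of $G(a)$ in each coordinate. Since $\norm{x}_1\le2R$, \cref{lem:sa} applies with $\xi=2R\zeta$. Take
\begin{equation*}
\zeta=\min\left\{\frac12,\frac{\mu\Delta^2\epsilon^2}{40R}\right\},\qquad N=\left\lceil\frac{20\,\Gamma^2}{\mu^2\Delta^2\epsilon^2}\right\rceil+1 .
\end{equation*}
Then $\E\norm*{\hat\Theta-\Theta}_2^2\le\epsilon^2/10$, and Markov's inequality completes the proof.
\end{proof}

\section{Proof of \texorpdfstring{\cref{lem:conditioning}}{Lemma 1}}\label{app:conditioning}

\begin{proof}[Proof of (a)]
Write $\lambda=\lambda(\beta)$ and fix a unit vector $\kappa$, so that $Q=Q_\kappa$ has norm at most $\sqrt r$. Let $\rho(s)$ be the Gibbs state of $H+sQ$. Applying Pinsker's inequality in both directions gives
\begin{equation*}
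\norm{\rho(s)-\rho(0)}_1^2\le\beta s\Tr[(\rho(0)-\rho(s))Q],
\end{equation*}
so $\norm{\rho(s)-\rho(0)}_1\le\beta s\sqrt r$. The variance of $Q$ changes by at most $3r$ times this distance. It is therefore at least $\lambda/2$ for $0\le s\le s_0:=\lambda/(6(1+\beta)r^{3/2})$.

Let $p_i$ be the eigenvalues of $\rho(s)$, and let $\tilde Q=Q-\Tr(\rho(s)Q)$. Duhamel's formula gives
\begin{equation*}
-\frac{d}{ds}\Tr(\rho(s)Q)=\beta\sum_{i,j}|\tilde Q_{ij}|^2\,\frac{p_i+p_j}{2}\,\frac{\tanh u_{ij}}{u_{ij}},\qquad u_{ij}=\tfrac12\ln(p_i/p_j).
\end{equation*}
This is nonnegative for all $s$. For $s\le s_0$ we have $|u_{ij}|\le\beta(\Lambda+1)$. Since $\tanh(u)/u\ge1/(1+|u|)$, the expression is then at least $\alpha=\beta\lambda/(2+2\beta(\Lambda+1))$.

Consequently, the vectors of term expectations for $\Theta$ and any $\Theta'$ are at $\ell_2$ distance at least $\alpha\min\{\norm{\Theta'-\Theta}_2,s_0\}$. Estimate the vector for $\Theta$ to within $\alpha\min\{\epsilon,s_0\}/3$, which takes polynomially many queries. Any $\Theta'$ consistent with the estimate to this tolerance is within $\epsilon$ of $\Theta$.
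\end{proof}

\begin{proof}[Proof of (b)]
Let $\norm{\kappa}_\infty=1$ and $X=Q_\kappa-\expval{Q_\kappa}_\beta$, so that $\norm{X}\le2r$. Let $y$ be the largest Hilbert--Schmidt norm of $XU\rho^{1/2}$ over Pauli operators $U$ of weight at most $k$.

Average $\pm UXU$ over the Paulis on $\supp P_m$, using the plus sign when $U$ commutes with $P_m$. The result is $\kappa_mP_m$ plus terms of $Q_\kappa$ of strictly larger weight. Multiplying by $\rho^{1/2}$ and taking norms shows that $|\kappa_m|$ is at most $y$ plus $r$ times the largest coefficient of larger weight. Downward induction on the weight gives $y\ge(r+1)^{1-k}$.

Fix a maximizing $U$. After $j-1$ commutators with $H$, every Pauli product that appears has weight at most $jk$. The next commutator thus multiplies the coefficient $\ell_1$ norm by at most $2jkg$, so the $j$-fold commutator has norm at most $(2kg)^jj!$. For $s=\min\{\beta,1/(4kg)\}$ we obtain $\norm*{e^{-sH}Ue^{sH}}\le2$. With $p=1+s/\beta\le2$, this gives
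\begin{equation*}
\Tr[(U\rho U)^p\rho^{1-p}]=\Tr[\rho\,e^{-sH}Ue^{sH}U]\le2 .
\end{equation*}
The Petz R\'enyi divergence of order $p\in(1,2]$ does not increase under measurement \citep{petz1986}. Hence the distributions $\pi_U$ and $\pi$ obtained by measuring $X$ in $U\rho U$ and in $\rho$ satisfy $\E_\pi(\pi_U/\pi)^p\le2$. By H\"older's inequality,
\begin{equation*}
y^{2p}=(\E_{\pi_U}X^2)^p\le2\big(\E_\pi|X|^{2p/(p-1)}\big)^{p-1}\le8r^2\Var_\beta(Q_\kappa)^{p-1}.
\end{equation*}
The claim follows from $1/(p-1)=\max\{1,4\beta kg\}$ and $\norm{\kappa}_2^2\le r$.
\end{proof}

\section{Sets of Hidden Size}\label{app:hidden}

We need a set whose membership test is public and whose size stays hidden from someone holding many uniform samples. The construction combines the gadget trapdoors of \citet{micciancio2012} with the homomorphic matrix encodings of \citet{gentry2013} and \citet{boneh2014}, used as commitments as in \citet{gorbunov2015}. The sampler is a simple case of that of \citet{lyubashevsky2015}. From now on $\nu$ is a sufficiently large security parameter, and negligible means $\nu^{-\omega(1)}$.

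We use two standard facts. First, the LWE assumption gives pseudorandom functions $f_k:\{0,1\}^\nu\to\{0,1\}^{2\nu}$, with $\nu$-bit keys, that are secure against quantum algorithms making classical queries \citep{hastad1999,goldreich1986}. Second, by the leftover hash lemma \citep{hastad1999}, if $\mathbf A\in\mathbb Z_q^{d\times\bar m}$ and $\mathbf r\in\{0,1\}^{\bar m}$ are uniform, then $(\mathbf A,\mathbf A\mathbf r)$ is within total variation distance $\sqrt{q^d/2^{\bar m}}$ of uniform.

\begin{lemma}[Hidden size]\label{lem:hidden}
Assume LWE, and let $\ell=\ell(\nu)\le\nu$ be an efficiently computable positive integer. There are an efficiently computable integer $M$ and two distributions $\mathcal V_+,\mathcal V_-$ on Boolean circuits with the following properties.
\begin{enumerate}
\item The circuit sizes and $M$ are bounded by a polynomial in $\nu$ that does not depend on $\ell$.
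\item For every $V$ in the support of $\mathcal V_\pm$, the set $S_V$ of accepted inputs has size $2^{M\pm\ell}(1+O(2^{-\nu}))$.
\item Given $V$ and any polynomial number of independent uniform elements of $S_V$, no polynomial-time quantum algorithm distinguishes $\mathcal V_+$ from $\mathcal V_-$ with non-negligible advantage.
\end{enumerate}
\end{lemma}
\begin{proof}
Truncate the output of $f_k$ to $2\ell$ bits. A \emph{message} is a pair $\mu=(u,v)\in\{0,1\}^\nu\times\{0,1\}^{2\ell}$. For $\chi=(k,b)\in\{0,1\}^{\nu+1}$, define
\begin{equation*}
\Phi_\mu(\chi)=b\vee[f_k(u)=v].
\end{equation*}
This is computed by a NAND circuit whose size, and hence depth, is at most a fixed polynomial $d_0(\nu)$.

\emph{Parameters.} Let $d,q$ be as in \cref{def:lwe}. Put $w=d\log_2q$, $\bar m=2w$ and $\varrho=w(w+1)^{d_0}$. Let $B$ be the least power of two with $B\ge2^\nu\bar m\varrho$. Since $\log B=O(\nu+d_0\log d)$, taking $d$ to be a large fixed power of $\nu$ ensures
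\begin{equation}\label{eq:small}
d\bar m(B+\varrho)<q/2 .
\end{equation}
Let $\mathbf G\in\mathbb Z_q^{d\times w}$ be the matrix that assembles a vector from its binary digits. It is a bijection from $\{0,1\}^w$ to $\mathbb Z_q^d$. Write $\mathbf G^{-1}$ for the inverse map, applied to matrices column by column.

\emph{Encoding.} Given $\mathbf A\in\mathbb Z_q^{d\times\bar m}$ and $\chi$, draw uniform $\mathbf R_i\in\{0,1\}^{\bar m\times w}$ and set $\mathbf C_i=\mathbf A\mathbf R_i+\chi_i\mathbf G$. Encode the bits of $\mu$ as $0$ or $\mathbf G$. Encodings of two bits $b_1,b_2$ yield an encoding of their NAND:
\begin{equation*}
\mathbf G-\mathbf C_1\mathbf G^{-1}(\mathbf C_2)=\mathbf A\big(-\mathbf R_1\mathbf G^{-1}(\mathbf C_2)-b_1\mathbf R_2\big)+(1-b_1b_2)\mathbf G .
\end{equation*}
The largest entry of the $\mathbf R$ matrices grows by a factor of at most $w+1$ per level. From $\mu$ and the $\mathbf C_i$ alone, we can therefore compute
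\begin{equation*}
\mathbf C_\mu=\mathbf A\mathbf R_\mu+\Phi_\mu(\chi)\mathbf G,\qquad\text{where }\norm{\mathbf R_\mu\mathbf y}_\infty\le\varrho\ \text{ for all }\mathbf y\in\{0,1\}^w .
\end{equation*}
The matrix $\mathbf R_\mu$ is efficiently computable if $\chi$ and the $\mathbf R_i$ are known.

Let $\mathcal B=\{-B,\dots,B-1\}^{\bar m}$ and $\mathbf u=(0,\dots,0,q/2)^T$. The circuit $V$ is determined by $\mathbf A$ and the $\mathbf C_i$. Its inputs are a message $\mu$, a vector $\mathbf x\in\mathcal B$ and a vector $\mathbf y\in\{0,1\}^w$. It accepts when
\begin{equation}\label{eq:verify}
\mathbf A\mathbf x+\mathbf C_\mu\mathbf y=\mathbf u\pmod q .
\end{equation}
Under $\mathcal V_+$, the matrix $\mathbf A$ is uniform and $\chi=(0,1)$. Under $\mathcal V_-$, it consists of $\bar{\mathbf A}$ with the extra row $\mathbf s^T\bar{\mathbf A}+\mathbf e^T$, and $\chi=(k,0)$ for a uniform $k$.

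\emph{Counting and sampling.} Suppose $\Phi_\mu(\chi)=1$. The map
\begin{equation}\label{eq:sampler}
\mathbf z\mapsto(\mathbf x,\mathbf y),\qquad\mathbf y=\mathbf G^{-1}(\mathbf u-\mathbf A\mathbf z),\quad\mathbf x=\mathbf z-\mathbf R_\mu\mathbf y
\end{equation}
is a bijection from $\mathbb Z^{\bar m}$ to the solutions of \cref{eq:verify} with $\mathbf x\in\mathbb Z^{\bar m}$ and $\mathbf y$ binary. Since $\norm{\mathbf x-\mathbf z}_\infty\le\varrho$, the number of solutions with $\mathbf x\in\mathcal B$ lies between $(2B-2\varrho)^{\bar m}$ and $(2B+2\varrho)^{\bar m}$. It is thus $(2B)^{\bar m}(1+O(2^{-\nu}))$. For the same reason, applying \cref{eq:sampler} to a uniform $\mathbf z\in\mathcal B$ samples a uniform solution up to total variation error $O(2^{-\nu})$.

Under $\mathcal V_+$, every message has $\Phi_\mu(\chi)=1$. Under $\mathcal V_-$, exactly $2^\nu$ messages do. For any other message, multiplying \cref{eq:verify} on the left by $(-\mathbf s^T,1)$ gives $\mathbf e^T(\mathbf x+\mathbf R_\mu\mathbf y)=q/2\pmod q$, which is impossible by \cref{eq:small}. This proves the first two properties, with $M=\nu+\ell+\bar m\log_2(2B)$.

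\emph{Indistinguishability.} Up to negligible error, the samples under $\mathcal V_-$ are generated by drawing messages $(u,f_k(u))$ with $u$ uniform and applying \cref{eq:sampler}. We change this experiment in three steps.
\begin{enumerate}
\item Replace $\mathbf A$ by a uniform matrix. The experiment uses neither $\mathbf s$ nor $\mathbf e$, so the LWE assumption applies.
\item Replace the encoded string $(k,0)$ by $(0,1)$, keeping the same messages. On both sides, the samples are negligibly close to uniform solutions of \cref{eq:verify}, whose distribution depends only on $\mathbf A$, the $\mathbf C_i$ and the messages. On both sides, the leftover hash lemma shows that $(\mathbf A,(\mathbf C_i)_i)$ is within $(\nu+1)w2^{-w/2}$ of uniform, conditionally on $k$ and the messages. The two experiments are therefore statistically close.
\item Replace the messages by uniform ones. The key $k$ is now used only to produce the messages, and the remainder of the experiment is efficient. The inputs $u$ are distinct except with negligible probability, so pseudorandomness of $f_k$ applies.
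\end{enumerate}
The final experiment is negligibly close to sampling under $\mathcal V_+$.
\end{proof}

\section{Proof of \texorpdfstring{\cref{thm:hard}}{Theorem 4}}\label{app:ising}

Enforcing the circuit $V$ with large penalties would give observables of almost zero variance. To keep the covariance well conditioned, we spread each wire over many weakly pinned spins. We then freeze one spin by placing it at the root of a tree with increasing couplings. Each strong tree edge is violated in a set of phases of its own, so every term still fluctuates.

\subsection{Construction}

Let $T=T(\nu)\ge3$ be an efficiently computable integer that tends to infinity, with $6^{T+1}\le\nu$. Fix an explicit constant-degree graph on $L=\Theta(\nu^C)$ vertices in which every set of $j\le L/2$ vertices has at least $j$ outgoing edges. The $14$-regular Ramanujan graphs of \citet{lubotzky1988} have this property. The constant $C$ is chosen below. Put
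\begin{equation}
K=3\ln L,\qquad\beta=2^{T-2}K,\qquad\ell=\lfloor2\beta\rfloor,\qquad U=\nu^2 .
\end{equation}
For large $\nu$ we have $2\beta\le\nu$. Choose a uniform sign, draw $V$ from the corresponding distribution $\mathcal V_\pm$ of \cref{lem:hidden}, and set $h=\pm\tfrac12\ell\ln2$.

\emph{The tree.} Take the complete $6$-ary tree of depth $T$, which has at most $\nu$ vertices. Leaves have height $0$, and the other vertices are called \emph{inner}. The edge from a vertex $y$ of height $j$ to its parent $\pa(y)$ has weight $W_y=2^jK$.

A \emph{label} is a pair $(\varsigma,v)$, where $\varsigma=\pm1$ and $v$ is either a non-root inner vertex or the symbol $\varnothing$. Its \emph{pattern} assigns $-\varsigma$ to $v$ and its descendants, and $\varsigma$ to all other vertices. The pattern has unequal endpoints only on the edge above $v$, and on no edge if $v=\varnothing$. Set $W_\varnothing=0$.

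\emph{The circuit.} Build a NAND circuit of bounded fan-out whose inputs are a sign $\varsigma$, one bit $o_v$ for each non-root inner vertex, and a string $\xi$. It accepts if at most one $o_v$ equals $1$, and one of the following holds:
\begin{itemize}
\item $\varsigma=+1$ and $\xi$ is an element of $S_V$, padded with zeros;
\item $\varsigma=-1$ and $\xi$ lies in a fixed subcube of size $2^{M+U}$.
\end{itemize}
An accepted input specifies a label. For each leaf, the circuit also computes on a separate wire the value of that label's pattern at the leaf.

Let $p$ be the number of wires, and represent their values by $z\in\{\pm1\}^p$. Call $z$ \emph{valid} if it is a correct, accepting computation. To a gate with input bits $b_1,b_2$ and output bit $1-b_3$, assign the penalty $b_1b_2-2(b_1+b_2)b_3+3b_3$. It vanishes when the gate is correct and is at least $1$ otherwise. Let $\Pi(z)$ be the sum of these penalties, plus $1$ if the output wire rejects. Define the multilinear quadratic polynomial
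\begin{equation}
E(z)=(\nu^2+p+4\nu)\,\Pi(z)-\sum_vW_vo_v+U\ln2\cdot\one[\varsigma=-1].
\end{equation}
Since $\sum_vW_v\le2\beta\nu\le\nu^2$, every invalid $z$ has $E(z)\ge p+4\nu$. Both $p$ and the coefficient norm $\norm{E}_1$ are bounded by polynomials in $\nu$ that do not depend on $C$. Choose $C$ so that $L\ge2\norm{E}_1+p+\nu$.

\emph{The Hamiltonian.} For each wire $i$, introduce a \emph{block} of spins $x_{i,1},\dots,x_{i,L}$ on a copy of the expander. Introduce one further spin for each inner vertex of the tree. Identify each leaf with the first spin in the block of its wire. The number of spins satisfies $L\le n\le L^2$. Up to an additive constant, set $\beta H=h\,x_{\mathrm{root}}+\mathcal E(x)$, where
\begin{equation}\label{eq:energy}
\mathcal E(x)=\frac1L\sum_{l=1}^LE(x_{1,l},\dots,x_{p,l})+3K\sum_{i=1}^p\sum_{l\sim l'}\one[x_{i,l}\ne x_{i,l'}]+\sum_{y\ne\mathrm{root}}W_y\one[x_y\ne x_{\pa(y)}].
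\end{equation}
The terms are all single spins, together with the pairs coupled in \cref{eq:energy}. The coupling graph has bounded degree. The largest coefficient of $\beta H$ has magnitude $2^{T-1}K/2=\beta$. The root field $\theta_1=h/\beta$ has magnitude between $1/2$ and $1$, and every other coefficient can be computed from $V$ and $\nu$. This proves part (a). Also $\beta/\log n=\Theta(2^T)$, which gives the stated freedom in $\beta$.

\subsection{The Gibbs distribution}

Let $z(x)$ be the vector of block majorities, with ties decided by the first spin. For valid $z$, the \emph{reference configuration} $\sigma(z)$ has block $i$ constantly equal to $z_i$, and has the pattern of the label of $z$ on the tree. The cost of the violated tree edge is cancelled by the term $-W_vo_v$, so
\begin{equation}\label{eq:refenergy}
\mathcal E(\sigma(z))=U\ln2\cdot\one[\varsigma=-1].
\end{equation}

\begin{lemma}[Excitation energy]\label{lem:excitation}
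Let $j$ be the number of block spins of $x$ that disagree with their majority. Then $\mathcal E(x)\ge E(z(x))+Kj$. If $z(x)$ is valid, and $\mathcal F$ is the set of spins on which $x$ differs from $\sigma=\sigma(z(x))$, then
\begin{equation}\label{eq:peierls}
\mathcal E(x)-\mathcal E(\sigma)\ge K\,|\mathcal F\setminus\{\mathrm{root}\}|+8\beta\,\one[\mathrm{root}\in\mathcal F].
\end{equation}
\end{lemma}
\begin{proof}
One spin flip changes the first sum in \cref{eq:energy} by at most $2\norm{E}_1/L\le1$. That sum is therefore at least $E(z(x))-j$. The second sum is at least $3Kj$ by expansion, and the third is nonnegative. This proves the first claim.

For the second claim, write $\one_y=\one[y\in\mathcal F]$. A tree edge satisfied by $\sigma$ changes its energy by at least $W_y(\one_{\pa(y)}-\one_y)$. The violated edge, if there is one, changes by at least $-W_y(\one_{\pa(y)}+\one_y)$. Collect these contributions by vertex.

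An inner vertex of height $i$ in $\mathcal F$ receives at least $(5-1)2^{i-1}K=2^{i+1}K$ from the edges to its children. For the root this equals $8\beta$. Any other inner vertex loses $2^iK$ to its parent edge and keeps at least $K$. A leaf in $\mathcal F$ loses $K$, so each block spin in $\mathcal F$ contributes at least $3K-1-K\ge K$ in total.
\end{proof}

Consider any inverse temperature $b\ge\beta$. We will use
\begin{equation}\label{eq:entropy}
(1+e^{-K})^n\le e^{1/L}
\end{equation}
to sum over sets of flipped spins. Call $x$ \emph{regular} if $z(x)$ is valid and the root spin agrees with $\sigma(z(x))$.

Irregular configurations have negligible probability. To see this, first compare those with invalid $z(x)$ to one reference configuration with $\varsigma=+1$. By \cref{lem:excitation} and $2|h|\le\nu$, their total relative weight is at most $2^{p+\nu}e^{-p-3\nu}e^{1/L}\le e^{-\nu}$. Next fix a valid $z$. By \cref{eq:peierls} and $|h|\le\beta$, the configurations with this majority vector and a flipped root have weight at most $2e^{-6\beta}$ relative to $\sigma(z)$. This is negligible because $T\to\infty$. By \cref{eq:peierls,eq:entropy}, the reference configurations themselves carry probability $1-o(1)$.

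At $b=\beta$, \cref{eq:refenergy} shows that the reference configurations with labels $(+1,v)$ and $(-1,v)$ have total weights
\begin{equation}\label{eq:balance}
|S_V|\,e^{-h}=2^{M\pm\ell/2}(1+O(2^{-\nu}))\qquad\text{and}\qquad2^{M+U}2^{-U}e^{h}=2^{M\pm\ell/2},
\end{equation}
respectively. All labels are thus equally likely up to negligible error, \emph{for either sign of $h$}. For $b\ge(1+1/\nu)\beta$, the ratio of the second weight to the first acquires the factor
\begin{equation*}
\exp[-(b/\beta-1)(U\ln2-2h)]\le2^{1-\nu},
\end{equation*}
so the labels with $\varsigma=-1$ become negligible.

\subsection{Proof of part (c)}

We show how to sample $\rho_b$, up to negligible error, from $V$ and uniform elements of $S_V$ without knowing the sign of $h$.
\begin{enumerate}
\item Draw $v$ uniformly. Draw $\varsigma$ uniformly if $b=\beta$, and set $\varsigma=+1$ if $b\ge(1+1/\nu)\beta$.
\item Take $\xi$ to be a fresh sample from $S_V$ if $\varsigma=+1$, and a uniform element of the subcube otherwise. Compute the valid wire assignment $z$ and the configuration $\sigma=\sigma(z)$.
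\item Flip each non-root spin of $\sigma$ independently with probability $e^{-K}/(1+e^{-K})$. Call the result $x$ and the flipped set $\mathcal F$.
\item If $z(x)=z$, output $x$ with probability $\exp[K|\mathcal F|-(b/\beta)(\mathcal E(x)-\mathcal E(\sigma))]$. If nothing is output, start again.
\end{enumerate}
The number in step 4 is at most $1$ by \cref{eq:peierls}. Each trial succeeds with probability at least $\Pr[\mathcal F=\varnothing]\ge1/2$, so we may stop after $\nu$ trials.

A regular $x$ is output with probability proportional to $\Pr[\sigma]\,e^{-(b/\beta)(\mathcal E(x)-\mathcal E(\sigma))}$. The exponential is the ratio of the Gibbs weights of $x$ and $\sigma$, because their root spins agree. By the preceding subsection, the distribution of $\sigma$ is negligibly close to the Gibbs distribution conditioned on reference configurations, and irregular configurations are negligible. The output is therefore negligibly close to $\rho_b$, which is diagonal. Computing all real numbers to polynomially many bits adds negligible error.

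An algorithm that predicts the sign of $\theta_1$ would thus distinguish $\mathcal V_+$ from $\mathcal V_-$, contradicting \cref{lem:hidden}. Since $n\le\nu^{2C+1}$, we may take $c'=1/(2C+1)$.

\subsection{Proof of part (b)}

Let $Q=\sum_i\kappa_ix_i+\sum_{ij}\kappa_{ij}x_ix_j$ be any combination of the terms, and let $s^2=\Var_\beta(Q)$. Call a number \emph{small} if its magnitude is at most $n^{O(1)}s$, with an exponent independent of $\nu$ and $\kappa$. It suffices to show that every coefficient is small.

Flipping a block spin changes $\beta H$ by $O(K)=O(\log n)$. Hence every assignment to one or two block spins has probability at least $\pi_0=n^{-O(1)}$, conditionally on all other spins. Conditioning on everything except two adjacent block spins $i,j$ gives $s^2\ge4\pi_0\kappa_{ij}^2$. All couplings between block spins are therefore small.

Conditioning on everything except one block spin $i$ gives
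\begin{equation*}
s^2\ge2\pi_0\,\E\Big(\kappa_i+\sum_j\kappa_{ij}x_j\Big)^2 .
\end{equation*}
If $i$ is not a leaf, all its couplings are small, so $\kappa_i$ is small. If $i$ is a leaf, then $\kappa_i+\kappa_{i,\pa(i)}x_{\pa(i)}$ has small root mean square. By \cref{eq:balance}, the parent spin takes each value with probability at least $1/3$. Both $\kappa_i$ and $\kappa_{i,\pa(i)}$ are therefore small.

It follows that the part $Q'$ of $Q$ supported on inner vertices has small standard deviation. Let $Q'(\varsigma,v)$ be its value on the pattern of $(\varsigma,v)$. There are at most $2\nu$ labels, so each pattern has probability at least $1/(3\nu)$. Hence all differences between these values are small. For a non-root inner vertex $v$,
\begin{equation*}
Q'(+1,v)+Q'(-1,v)-Q'(+1,\varnothing)-Q'(-1,\varnothing)=-4\kappa_{v,\pa(v)},
\end{equation*}
so the remaining couplings are small.

Finally, let $\Sigma_v$ be the sum of $\kappa_y$ over the inner vertices $y$ in the subtree rooted at $v$, and put $\Sigma_\varnothing=0$. Then
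\begin{equation*}
Q'(+1,v)-Q'(-1,v)=2\Sigma_{\mathrm{root}}-4\Sigma_v .
\end{equation*}
Taking $v=\varnothing$ shows that $\Sigma_{\mathrm{root}}$ is small, and so every $\Sigma_v$ is small. Each $\kappa_v$ equals $\Sigma_v$ minus the corresponding sums for its inner children, and is therefore small as well. Thus $\norm{\kappa}_2^2\le n^{O(1)}\Var_\beta(Q)$, which proves part (b) and completes the proof of \cref{thm:hard}. \qed

\end{document}
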